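# Sharp Model-Size Thresholds for the Loss Landscape of Gaussian-Mixture-Model Q-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian-mixture-model Q-functions (GMM-QFs) evaluate a policy by minimizing a non-convex Bellman-residual loss over the weights, means and covariance matrices of $K$ Gaussians. Existing theory reaches only critical points of this loss and takes their quality as an assumption. This paper determines how many Gaussians make the landscape benign. For $T$ transitions whose $d$-dimensional states are in general position, and for arbitrary one-step losses, every local minimizer is global once $K\ge T/d$. Every strict sublevel set is connected once $K\ge T/d+2$. The latter threshold is sharp up to an additive constant: for $d\ge2$, spurious valleys occur on an open set of datasets whenever $K\le (T-2)/d$. Strict spurious local minimizers disappear earlier, at $K\sim T/(d+1)$, and this is asymptotically sharp for $d\ge3$. Both thresholds differ in order from the $O(T/d^2)$ Gaussians that suffice to fit the data. If the covariance matrices are frozen at a common value, spurious local minimizers can persist for arbitrarily large $K$.

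## I. Introduction

Policy iteration (PI) in reinforcement learning (RL) alternates between estimating the Q-function of a policy and improving that policy [1]. On continuous state spaces, the estimate is commonly obtained by minimizing an empirical Bellman-residual (BR) loss over a model class. The problem is convex when the basis functions are fixed, but this property is lost when they are learned.

Vu and Slavakis [2], [3] proposed GMM-QFs, which are signed sums of $K$ Gaussians whose weights, means and covariance matrices are learned by Riemannian optimization. Accumulation points of their algorithm are critical points [2, Thm. 9]. Their performance bound [2, Prop. 15] depends on a number $\Delta$ that is *assumed* to bound the loss at those points [2, Assumption 14(iii)]. They suggest that $\Delta$ may decrease with $K$, and they choose $K$ heuristically. This leaves open whether the loss has spurious minima, how large $K$ must be to remove them, and whether learning full covariance matrices helps.

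For shallow neural networks, the standard global guarantees require at least one unit per sample. Such widths exclude spurious valleys [4] and give connected sublevel sets [5]. Even then, spurious local minimizers exist for the usual smooth activations, at every width [6]. At width of order $T/d$, the results of [7] concern differentiable local minimizers under dropout-like noise, and those of [8] concern most activation regions. Statements about all local minimizers are available for quadratic activations [9], or after adding a special neuron and a regularizer [10].

For Gaussian models, [11] proves the absence of local minima in radial-basis-function classifiers when the classes are separable by hyperspheres. Recent work on density estimation treats the population likelihood of univariate mixtures [12] and the local convergence of Riemannian gradient descent with diagonal covariances [13]. None of these results covers signed mixtures with arbitrary targets.

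The contributions of this paper are as follows.

**(C1)** With $K\ge T/d$ Gaussians, *every* local minimizer of the BR loss is global (Theorem 4). No condition is placed on the one-step losses, and no nondegeneracy is required of the minimizer.

**(C2)** With two more Gaussians, all strict sublevel sets are connected (Theorem 5). This also excludes valleys whose bottom lies at infinity in the parameter space. The required size is smaller by a factor of about $d$ than one unit per sample.

**(C3)** Matching constructions locate the threshold for spurious valleys at $T/d+O(1)$, and the threshold for strict spurious local minimizers at $(1+o(1))T/(d+1)$ (Theorem 7).

The proofs use the heat equation satisfied by Gaussians. In mixture estimation, this identity is known as a cause of slow rates [14]. Here it allows a component to move linearly, up to third-order terms. The motion is a deterministic version of one step of Eldan's stochastic localization [15]. Restricting it to the kernel of the constraints is in the spirit of [16] and of the rank bound in [17]. The use of one unit for $d$ points on a hyperplane goes back to Baum [18].

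Section II fixes the setting. Section III presents the positive results, and Section IV establishes their sharpness. Section V discusses consequences for PI, and Section VI concludes. The longer proofs are in the appendices.

## II. GMM-QFs and Policy-Evaluation Losses

### A. Notations

State-action pairs are represented by vectors $z\in\mathbb R^{D_z}$. As in [2], a GMM-QF is
$$Q(z)=\sum_{k=1}^K\xi_k\,\mathscr G(z\mid m_k,C_k),\qquad \mathscr G(z\mid m,C):=e^{-(z-m)^\top C^{-1}(z-m)} .$$
Its parameters $\Omega=(\xi_k,m_k,C_k)_{k=1}^K$ range over the manifold
$$\mathfrak M_K:=\mathbb R^K\times(\mathbb R^{D_z})^K\times(\mathbb S_{++}^{D_z})^K ,$$
where $\mathbb S_{++}^{D_z}$ is the set of positive definite matrices. The nonzero weighted Gaussians are exactly the functions $\pm e^p$, where $p$ is a strictly concave quadratic polynomial.

Given transitions $(z_t,g_t,z_t')_{t=1}^T$, with one-step losses $g_t\in\mathbb R$ and discount factor $\alpha\in[0,1)$, the BR loss is
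$$\mathcal L(\Omega)=\frac1T\sum_{t=1}^T\big[g_t+\alpha Q(z_t')-Q(z_t)\big]^2. \tag{1}$$

A local minimizer is *spurious* if it is not global. A *spurious valley* is a connected component of a strict sublevel set $\{\mathcal L<c\}$ on which the infimum of $\mathcal L$ exceeds $\inf_{\mathfrak M_K}\mathcal L$. Since $\mathfrak M_K$ is not compact, a spurious valley need not contain a local minimizer.

### B. Losses and data

The results hold for a larger class of losses. Let $\bar z_1,\dots,\bar z_N$ be the distinct points at which $Q$ is evaluated. Define $w_k\in\mathbb R^N$ by $w_{ki}:=\xi_k\mathscr G(\bar z_i\mid m_k,C_k)$, and consider
$$\mathcal L(\Omega)=\psi(F(\Omega)),\qquad F(\Omega):=A\sum_{k=1}^Kw_k . \tag{2}$$
Here $A\in\mathbb R^{R\times N}$ has rank $R\ge1$, and $\psi:\mathbb R^R\to\mathbb R$ is convex and $C^2$. A rank-deficient matrix is reduced to this case by choosing coordinates on its range.

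**Example 1.**

(i) For (1), the rows of $A$ represent $Q(z_t)-\alpha Q(z_t')$, so $R\le T$. If $z_1,\dots,z_T$ are distinct, their columns form a strictly diagonally dominant matrix. Then $R=T$ and $\min\psi=0$.

(ii) The unregularized temporal-difference loss with frozen targets [3] has $A=I$.

(iii) The debiased loss of [19], with a linear auxiliary class, is a convex quadratic function of the correlations between the residuals and finitely many test functions. Here $R$ is at most the number of test functions, regardless of $T$.

**Assumption 2 (General position).** For some $d\ge1$ there is an affine map $\mathsf P:\mathbb R^{D_z}\to\mathbb R^d$ such that any $d+1$ or fewer of the points $x_i:=\mathsf P\bar z_i$, with distinct indices, are affinely independent.

In the typical case, $z$ stacks a state in $\mathbb R^d$ and a code for the action, and $\mathsf P$ extracts the state. For on-policy data as in [2], the state determines the action. If the initial states and the transition probabilities have densities, each new state almost surely avoids the affine hulls of all sets of at most $d$ earlier states. Assumption 2 then holds almost surely, without independence of the samples.

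## III. The Landscape of GMM-QFs

### A. Heat curves

For $w\in\mathbb R^N$ and an affine function $\ell$ on $\mathbb R^d$, let $w\ell$ denote the vector with entries $w_i\ell(x_i)$. Define the *heat curve*
$$w_i(\tau):=w_i\exp\big(\tau\ell(x_i)-\tfrac12\tau^2\ell(x_i)^2\big),\qquad \tau\in\mathbb R. \tag{3}$$

**Lemma 3.** If $w$ is the vector of values of a weighted Gaussian, then so is $w(\tau)$ for every $\tau$. Moreover, for every $w\in\mathbb R^N$,
$$w(\tau)=w+\tau\,w\ell+O(\tau^3).$$

*Proof.* The exponent in (3) is a concave polynomial of degree at most two in $\bar z_i$, and $e^{u-u^2/2}=1+u+O(u^3)$. ∎

Thus a rank-one change of the covariance matrix cancels the curvature created by moving the mean. Each Gaussian has $d+1$ directions in which it behaves like a linear model up to second order.

### B. Local minimizers

Let $\rho(\Omega):=\dim\operatorname{span}\{Aw_1,\dots,Aw_K\}$.

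**Theorem 4 (Local minimizers).** Let Assumption 2 hold. If $\Omega^*$ is a local minimizer of (2) and $F(\Omega^*)$ does not minimize $\psi$, then
$$Kd+\rho(\Omega^*)<R. \tag{4}$$
In particular:

(i) If $K\ge R/d$, every local minimizer is global. It minimizes the loss over *all* functions $Q$.

(ii) If $K\ge R/(d+1)$, there is no strict spurious local minimizer.

*Proof.* See Appendix A. ∎

The theorem covers vanishing weights, coincident Gaussians and arbitrarily degenerate minimizers. Its proof therefore uses a maximum principle on the fibers of $F$ in place of a Hessian test at $\Omega^*$.

### C. Sublevel sets

**Theorem 5 (Connectedness).** Let Assumption 2 hold, and let $K\ge R/d+2$. Then $F:\mathfrak M_K\to\mathbb R^R$ is onto, and $F^{-1}(U)$ is path-connected for every nonempty connected open set $U\subset\mathbb R^R$. In particular, every nonempty set $\{\mathcal L<c\}$ is path-connected, and there are no spurious valleys.

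*Proof.* See Appendix B. ∎

For (1) with distinct $z_t$, it follows that zero loss is attained. Moreover, for every $\varepsilon>0$, any $\Omega$ can be joined to any zero-loss point by a path on which the loss stays below $\mathcal L(\Omega)+\varepsilon$.

The implementations in [2], [3] use the variant
$$Q(s,\mathsf a)=\sum_{k=1}^K\xi_k^{(\mathsf a)}\mathscr G(s\mid m_k,C_k),$$
where $s$ is the state and the action $\mathsf a$ belongs to a finite set $\mathfrak A$.

**Proposition 6 (Action-dependent weights).** Consider this variant, and let Assumption 2 hold with $x_i$ the state of the $i$th point.

(i) If $K\ge R/d$, every local minimizer whose weights are all nonzero is global.

(ii) If $K\ge R/d+2^{|\mathfrak A|}$, the conclusions of Theorem 5 hold.

*Proof.* See Appendix C. ∎

## IV. Sharpness of the Thresholds

The lower bounds hold for the BR loss itself, in its simplest setting. Throughout this section, $D_z=d$ and the data form one episode, so that $z_t'=z_{t+1}$. A dataset is then a point
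$$(z_1,\dots,z_{T+1},g)\in\mathbb R^{d(T+1)}\times\mathbb R^T.$$
Assumption 2 holds on an open set of full measure, and $R=T$ there.

**Theorem 7 (Sharpness).** Fix $\alpha\in[0,1)$ and $K\ge1$, and let $P:=(d+1)(d+2)/2$.

(i) If $d\ge2$ and $T\ge Kd+2$, then (1) has a spurious valley for a nonempty open set of datasets.

(ii) If $T\ge K(d+1)+5d^2\lceil K^{1/d}\rceil^2$, then (1) has a spurious local minimizer with positive definite Hessian for a nonempty open set of datasets.

(iii) If $K\ge2\lceil (T+1)/P\rceil$, then (1) attains the value zero for almost every dataset.

*Proof.* See Appendix D. ∎

For fixed $d\ge3$ and large $T$, Theorems 4, 5 and 7 give the following picture.

| Property, for almost every dataset | Smallest sufficient $K$ |
|---|---|
| Zero loss is attained | at most $\dfrac{4T}{(d+1)(d+2)}+O(1)$ |
| No strict spurious local minimizer | $\dfrac{T}{d+1}+O(T^{2/d})$ |
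| No spurious local minimizer | between the preceding value and $\lceil T/d\rceil$ |
| No spurious valley | $\dfrac Td+O(1)$ |

Parameter counting thus does not predict the landscape. A Gaussian has $P\sim d^2/2$ parameters, but only about $d$ of them count toward removing spurious minima. Learning the covariance matrices is nevertheless essential.

**Proposition 8 (Frozen covariance matrices).** Fix $C\in\mathbb S_{++}^d$ and $T\ge P$. For almost every $(z_1,\dots,z_{T+1})$ there is a $g$ such that, for every $K\ge2$, the restriction of (1) to $C_1=\dots=C_K=C$ has a spurious local minimizer.

*Proof.* See Appendix E. ∎

## V. Consequences for Policy Iteration

Theorem 4 does not exclude saddle points, so a descent method needs a way to leave them. Consider Algorithm 2 of [2] with Armijo step-sizes and the following addition, where $\varepsilon>0$ is arbitrarily small. At iteration $j$, draw $\Upsilon$ uniformly from the ball of radius $\varepsilon$ in the tangent space at $\Omega^{(j)}$. Let $\Omega^{(j+1)}$ be the better of the Armijo update and the trial point $\exp_{\Omega^{(j)}}(\Upsilon)$.

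**Corollary 9.** Let Assumption 2 hold, let $z_1,\dots,z_T$ be distinct, and let $K\ge T/d$. For any initialization, almost surely, every accumulation point of this algorithm has zero BR loss.

*Proof.* See Appendix F. ∎

For this algorithm, [2, Assumption 14(iii)] therefore holds with $\Delta=0$. The corollary provides no rate, and it does not assert that the iterates stay in a compact set.

The acrobot test of [2] has $T=1400$ and $d=4$, so $T/d=350$ lies between the tested sizes $K=50$ and $K=500$. This only indicates the scale, since Assumption 2 is not automatic for deterministic dynamics.

## VI. Conclusions

About $T/d$ Gaussians with learnable covariance matrices remove all spurious local minimizers and valleys from BR minimization. The threshold for valleys was determined up to an additive constant. The smaller threshold for strict spurious local minimizers was determined asymptotically.

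The position of the threshold for non-strict local minimizers, between $T/(d+1)$ and $T/d$, remains open. The results concern unregularized empirical losses, and do not address generalization or the quality of the resulting policy.

## Appendix A. Proof of Theorem 4

Two classical results are used.

**Fact 10.**

(i) ([20]) The common zero set of finitely many entire functions on $\mathbb C^d$ is locally connected. Let $Y$ be one of its connected components. An entire function whose modulus attains its maximum over $Y$ is constant on $Y$. If $Y$ is compact, it is a point.

(ii) ([21]) A nonempty zero set of a real-analytic map on an open subset of a Euclidean space has a point near which it is an embedded submanifold, possibly of dimension zero.

**Lemma 11.** Under Assumption 2, for every $c\in\mathbb R^N\setminus\{0\}$, the set
$$Z(c):=\Big\{b\in\mathbb C^d:\ \sum_ic_ie^{b^\top x_i}\ell(x_i)=0\ \text{ for all affine }\ell\Big\}$$
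is discrete.

*Proof.* Discard the indices with $c_i=0$. If at most $d+1$ remain, then $Z(c)$ is empty.

Otherwise, take $b\in Z(c)$, put $u_i:=c_ie^{b^\top x_i}$, and relabel so that $|u_1|\ge|u_2|\ge\cdots$. Choose $\ell$ equal to $1$ at $x_1$ and to $0$ at $x_2,\dots,x_{d+1}$. This gives $|u_1|\le\kappa|u_{d+2}|$. The constant $\kappa$ can be taken independent of $b$, since there are finitely many orderings. Hence $1\le|u_1/u_j|\le\kappa$ for $j\le d+1$. The vectors $x_j-x_1$, $2\le j\le d+1$, form a basis, so $\operatorname{Re}b$ is bounded on $Z(c)$.

The entire function $e^{b^\top b}$ has modulus $\exp(\|\operatorname{Re}b\|^2-\|\operatorname{Im}b\|^2)$, which tends to zero at infinity in $Z(c)$. On each component $Y$, this modulus attains a positive maximum and is therefore constant. Thus $Y$ is compact, and hence a point. Local connectedness gives the claim. ∎

Let $\Omega^*$ be as in the theorem, and set
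$$y:=F(\Omega^*),\qquad\lambda^*:=\nabla\psi(y),\qquad r:=A^\top\lambda^*.$$
Convexity gives $\lambda^*\ne0$, so $r\neq0$. Let $\mathcal U$ be an open neighborhood of $\Omega^*$ on which $\mathcal L\ge\mathcal L(\Omega^*)$. Every $\Omega\in\mathcal U$ with $F(\Omega)=y$ is a local minimizer. It is therefore a critical point of $\Omega\mapsto r^\top\sum_kw_k$.

### A. All weights are nonzero

If $\xi_k^*=0$, moving $m_k$ does not change $F$. Criticality with respect to $\xi_k$ then gives $\sum_ir_i\mathscr G(\bar z_i\mid m,C_k^*)=0$ for all $m$ in an open set. This is a nontrivial linear relation among the exponentials $m\mapsto\exp(2m^\top (C_k^*)^{-1}\bar z_i)$. Their frequencies are distinct, so no such relation exists.

### B. On the fiber, the quadratic terms determine the linear terms

Choose an index set $J$ of size $\rho(\Omega^*)$ such that $\{Aw_k^*\}_{k\in J}$ is linearly independent. Consider $\theta=(a,b,B)$, where $a_k\in\mathbb R$, $b_k\in\mathbb R^d$, each $B_k$ is a symmetric $d\times d$ matrix, and $a_k=0$ for $k\notin J$. Put
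$$w_{ki}(\theta):=w_{ki}^*\exp\big(a_k+b_k^\top x_i-x_i^\top B_kx_i\big).$$
For $\theta$ in a small open ball $\Theta$ about zero, these vectors come from a parameter $\Omega(\theta)\in\mathcal U$, and $\{Aw_k(\theta)\}_{k\in J}$ remains independent. Write $F(\theta):=F(\Omega(\theta))$ and
$$\Phi:=\{\theta\in\Theta:F(\theta)=y\}.$$

At $\theta\in\Phi$, criticality in the weights and means gives $r^\top(w_k(\theta)\ell)=0$ for all $k$ and all affine $\ell$. Thus $b_k\in Z(c)$ for the nonzero vector with entries $c_i=r_iw_{ki}^*\exp(-x_i^\top B_kx_i)$. By Lemma 11, *on $\Phi$, fixing $B$ confines $b$ to a discrete set.*

By Fact 10(ii), some nonempty relatively open part of $\Phi$ is a submanifold. Choose a point $\theta_0$ in it at which the projection $\theta\mapsto B$ has maximal rank. By the constant-rank theorem, near $\theta_0$ this projection has the form $(u,v)\mapsto(u,0)$ in suitable coordinates on cubes. For fixed $u$, the continuous function $b$ takes values in a discrete set, so it does not depend on $v$. Hence there are a smooth map $\beta$ and a closed ball $\mathcal B\subset\Theta$ centered at $\theta_0$ such that $\beta(B)$ is defined for $\theta$ in a neighborhood of $\mathcal B$, and
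$$b=\beta(B)\quad\text{on }\Phi\cap\mathcal B. \tag{5}$$

### C. A maximum principle contradicts (5)

Suppose that $Kd+\rho(\Omega^*)\ge R$. Then the space $\mathcal V$ of directions $v=(\dot a,\dot b,0)$ has dimension at least $R$.

The unit vectors $v\in\mathcal V$ with $DF(\theta_0)v=0$ form a compact set. On this set $\dot b\ne0$, by the independence of $\{Aw_k(\theta_0)\}_{k\in J}$. Choose $M>0$ such that $M\|\dot b\|^2>1$ there, and define
$$h(\theta):=M\|b-\beta(B)\|^2-\|\theta-\theta_0\|^2,\qquad\tilde\psi(f):=\psi(f)+\|f-y\|^2 .$$

For $\epsilon>0$, let $\theta_\epsilon$ minimize $\tilde\psi\circ F-\epsilon h$ over $\mathcal B$. Since $\psi\circ F\ge\psi(y)$ on $\mathcal B$, comparison with $\theta_0$ gives
$$\|F(\theta_\epsilon)-y\|^2\le\epsilon h(\theta_\epsilon).$$
As $\epsilon\to0$, every cluster point of $\theta_\epsilon$ therefore lies in $\Phi$ and satisfies $h\ge0$. By (5), it equals $\theta_0$. Thus $\theta_\epsilon\to\theta_0$, the minimizer is interior for small $\epsilon$, and
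$$\lambda_\epsilon:=\nabla\tilde\psi(F(\theta_\epsilon))\to\lambda^*\ne0.$$

Choose a unit vector $v_\epsilon=(\dot a,\dot b,0)\in\mathcal V$ such that $f_\epsilon:=DF(\theta_\epsilon)v_\epsilon$ is a multiple of $\lambda_\epsilon$. This is possible because it imposes only $R-1$ linear conditions. First-order optimality gives $\lambda_\epsilon^\top f_\epsilon=\epsilon Dh(\theta_\epsilon)v_\epsilon$. Consequently, $\|f_\epsilon\|=O(\epsilon)$.

Move each $w_k(\theta_\epsilon)$ along the heat curve with $\ell_k(x)=\dot a_k+\dot b_k^\top x$. In the coordinates $\theta$, this is the curve $\gamma_\epsilon(\tau)$ with blocks
$$\Big(a_k+\tau\dot a_k-\tfrac{\tau^2}2\dot a_k^2,\quad b_k+\tau\dot b_k-\tau^2\dot a_k\dot b_k,\quad B_k+\tfrac{\tau^2}2\dot b_k\dot b_k^\top\Big).$$
It keeps $a_k=0$ for $k\notin J$, has initial velocity $v_\epsilon$, and has uniformly bounded acceleration. By Lemma 3, $(F\circ\gamma_\epsilon)''(0)=0$. Second-order optimality now yields
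$$\epsilon\,(h\circ\gamma_\epsilon)''(0)\le f_\epsilon^\top\nabla^2\tilde\psi(F(\theta_\epsilon))f_\epsilon=O(\epsilon^2). \tag{6}$$

Along a subsequence, $v_\epsilon$ converges to a unit vector $v_0=(\dot a^0,\dot b^0,0)$ with $DF(\theta_0)v_0=0$. Since $Dh(\theta_0)=0$,
$$(h\circ\gamma_\epsilon)''(0)\to D^2h(\theta_0)[v_0,v_0]=2M\|\dot b^0\|^2-2>0.$$
This contradicts (6), and proves (4).

Claim (i) is immediate. At a strict local minimizer $\rho=K$, since a linear relation among the $Aw_k$ would allow the weights to move without changing $F$. This gives (ii). ∎

## Appendix B. Proof of Theorem 5

### A. The closure of the model

Let $\mathcal W\subset\mathbb R^N$ be the closure of the set of value vectors of weighted Gaussians. Each element of $\mathcal W$ is nonnegative or nonpositive. The set $\mathcal W$ is invariant under scaling and under (3). Define
$$E(\Omega):=(w_1,\dots,w_K)\in\mathcal W^K,\qquad \bar F(w_1,\dots,w_K):=A\sum_kw_k,$$
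so that $F=\bar F\circ E$.

Call a vector *sparse* if it has at most $d$ nonzero entries, all of one sign. Every sparse vector $c$ belongs to $\mathcal W$. To see this, let $S\neq\emptyset$ be its support, and let $H$ be the affine hull of $\{x_i\}_{i\in S}$. Choose an affine $\ell$ with $\ell(x_i)=\log|c_i|+\|\bar z_i\|^2$ for $i\in S$. The weighted Gaussian
$$z\mapsto\pm\exp\big(-\|z\|^2+\ell(\mathsf Pz)-L\operatorname{dist}(\mathsf Pz,H)^2\big) \tag{7}$$
takes the values $c_i$ on $S$. By Assumption 2, $H$ contains no other $x_i$, so the other values tend to zero as $L\to\infty$. For a fixed support and sign, $\ell$ can be chosen continuously in $c$, and the convergence is locally uniform in $c$.

Fix a set $I$ of $R$ indices such that the corresponding columns of $A$ form an invertible matrix $A_I$. A *packing* of $c\in\mathbb R^I$ is a $K$-tuple of sparse vectors whose supports are disjoint subsets of $I$ and whose sum is $c$.

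Let $U\subset\mathbb R^R$ be nonempty, connected and open.

### B. Every connected component of $\bar F^{-1}(U)$ contains a packing

Let $e_i$ denote the coordinate vectors, and put
$$\kappa:=\max_i\|A_I^{-1}Ae_i\|_1,\qquad\Gamma:=2\kappa+1,\qquad\phi(u):=u+\log(1+u).$$
On $[0,\infty)$, the function $\phi$ is subadditive, with $1<\phi'\le2$ and $\phi''<0$. Set $\gamma_i(w):=1$ if $w$ is sparse and $i\in I$, and $\gamma_i(w):=\Gamma$ otherwise.

Let $O$ be a connected component of $\bar F^{-1}(U)$. Fix $W^0\in O$, put $y:=\bar F(W^0)$, and define, for $W=(w_1,\dots,w_K)$,
$$\Psi(W):=\sum_{k,i}\gamma_i(w_k)\,\phi(|w_{ki}|)+M\|\bar F(W)-y\|^2 .$$
This function is coercive. It is also lower semicontinuous, because the sparse vectors form a closed set. For large $M$, the inequality $\Psi(W)\le\Psi(W^0)$ confines $\bar F(W)$ to a closed ball inside $U$. Since $O$ is closed in $\bar F^{-1}(U)$, the function $\Psi$ has a minimizer $W$ on $O$. The next three steps show that $W$ is a packing.

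*Step 1: The supports are small.* Suppose that $A\sum_kw_k\ell_k=0$ for affine functions $\ell_k$, and that some $w_k\ell_k\ne0$. The corresponding heat curves preserve supports and signs, and they stay in $O$ for small $\tau$. They change $\bar F$ by $O(\tau^3)$. Hence
$$\frac{d^2\Psi}{d\tau^2}\Big|_{\tau=0}=\sum_{k,i}\gamma_i(w_k)\,\phi''(|w_{ki}|)\,\big(w_{ki}\ell_k(x_i)\big)^2<0,$$
which is impossible at a minimizer.

Thus $(v_k)\mapsto A\sum_kv_k$ is injective on the product of the spaces $\{w_k\ell:\ell\text{ affine}\}$. If $w_k$ has $n_k$ nonzero entries, its space has dimension $\min\{n_k,d+1\}$. Therefore
$$\sum_k\min\{n_k,d+1\}\le R. \tag{8}$$
For sparse $w_k$, that space contains $e_i$ for every $i$ in the support. Injectivity then also shows that the sparse $w_k$ have disjoint supports.

*Step 2: One vector can be emptied.* Say that $w_k$ has $\max\{d-n_k,0\}$ free slots. By (8), there are at least $Kd-R\ge2d$ free slots. Divide the sparse $w_k$ into two classes by sign, assigning zero vectors arbitrarily. One class has at least $d$ free slots.

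Pick a member $w_k$ of this class. The other members have at least $n_k$ free slots in total. Transfer the entries of $w_k$ to them, one at a time and along straight segments. The vectors involved stay sparse, and their sum is unchanged. By subadditivity of $\phi$, the endpoint is another minimizer of $\Psi$ on $O$, and it contains a zero vector.

Let $r:=2MA^\top(\bar F(W)-y)$. Replacing this zero vector by $\tau e_i$, with $i\in I$, changes $\Psi$ by $2|\tau|+\tau r_i+O(\tau^2)$. Hence $|r_i|\le2$ on $I$. By the definition of $\kappa$,
$$|r_i|\le2\kappa\quad\text{for all }i.$$

*Step 3: No entry carries the weight $\Gamma$.* Return to $W$. If some $w_k$ is not sparse, replace it by $(1-\tau)w_k$. The derivative of $\Psi$ at $\tau=0$ is at most $(2\kappa-\Gamma)\|w_k\|_1<0$, a contradiction. If a sparse $w_k$ has a nonzero entry outside $I$, shrinking that entry alone gives the same contradiction. Together with Step 1, this shows that $W$ is a packing.

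### C. All packings in $\bar F^{-1}(U)$ lie in one connected component

Fix $c\in A_I^{-1}U$, with $n_+$ positive and $n_-$ negative entries. A packing assigns these entries to $K$ bins of capacity $d$, each holding entries of one sign. Moving an entry to an empty bin, or to a non-full bin of its sign, is a segment in $\mathcal W^K$ along which $\bar F$ is constant.

Such moves bring any packing to a form with at most one partly filled bin of each sign. This form occupies
$$\lceil n_+/d\rceil+\lceil n_-/d\rceil<R/d+2\le K \tag{9}$$
bins. In particular, packings exist, and in this form some bin is empty. Using that bin as temporary storage, one can exchange the contents of any two bins, or any two entries of the same sign. These exchanges connect all packings of this form. Thus all packings of $c$ lie in one component $O(c)$.

If $c'$ is close to $c$, every nonzero entry of $c$ keeps its sign in $c'$. The bins of a packing of $c'$ can then be used along the whole segment from $c'$ to $c$. Hence $O(c)$ is locally constant on the connected set $A_I^{-1}U$, and so it is constant. With the preceding subsection, this proves that $\bar F^{-1}(U)$ is connected.

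### D. Return to $\mathfrak M_K$

For $W\in\mathcal W^K$ and small $\eta>0$, the set
$$\mathcal N_\eta(W):=\{\Omega:\|E(\Omega)-W\|_\infty<\eta\}$$
is nonempty and connected. It is a product over $k$, so each factor can be checked separately.

- If $w_k=0$, the weight $\xi_k$ can be shrunk to zero, after which $m_k$ and $C_k$ are unconstrained.
- If $\eta<\|w_k\|_\infty$, the sign of $\xi_k$ is fixed. Write the weighted Gaussian as $\pm e^p$. The constraints confine each $p(\bar z_i)$ to an interval, so they define a convex set of strictly concave quadratics.

Suppose that $F^{-1}(U)$ splits into two disjoint nonempty open sets. For $W\in\bar F^{-1}(U)$, all sufficiently small $\mathcal N_\eta(W)$ lie in exactly one of them. This assignment is locally constant in $W$ and takes both values, contradicting the connectedness of $\bar F^{-1}(U)$. Thus $F^{-1}(U)$ is connected. Being open in a manifold, it is path-connected.

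It remains to prove surjectivity. Fix $y\in\mathbb R^R$. No row of $A_I^{-1}A$ is zero. By linear independence of exponentials, as in Appendix A, a generic weighted Gaussian therefore has a value vector $w_K$ such that
$$c:=A_I^{-1}(y-Aw_K)$$
has no zero entry. By (9), $c$ can be packed into the first $K-1$ bins.

For $c'$ in a small closed ball about $c$, use the same bins and realize them by (7), giving weight zero to empty bins. With $w_K$ as the last vector, this yields a continuous family $\Omega_L(c')$ such that
$$H_L(c'):=A_I^{-1}\big(F(\Omega_L(c'))-Aw_K\big)\to c'$$
uniformly as $L\to\infty$. For large $L$, the map $c'\mapsto c+c'-H_L(c')$ sends the ball into itself. Brouwer's theorem provides a fixed point, at which $F(\Omega_L(c'))=y$.

The last claim of the theorem follows by taking the convex open set $U=\{\psi<c\}$. ∎

## Appendix C. Proof of Proposition 6

Here $w_{ki}=\xi_k^{(\mathsf a_i)}\mathscr G(x_i\mid m_k,C_k)$, where $\mathsf a_i$ is the action at the $i$th point.

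For (i), all entries $w_{ki}^*$ are nonzero by hypothesis. Subsections B and C of Appendix A apply unchanged, with $a_k$ scaling all weights of the $k$th Gaussian together.

For (ii), the elements of $\mathcal W$ now have one sign per action. By (7), every vector with this property and at most $d$ nonzero entries belongs to $\mathcal W$. Keep the definitions of sparse vectors, packings and $\Psi$. Two changes to Appendix B are needed.

First, in Step 2, divide the $w_k$ with $n_k\le d$ into $2^{|\mathfrak A|}$ classes according to a compatible sign pattern. Assign the sparse ones to the two constant patterns. Since $Kd-R\ge2^{|\mathfrak A|}d$, some class has at least $d$ free slots. Transfers within it stay in $\mathcal W^K$. They do not increase $\Psi$, because all members of a nonconstant class already carry the larger weight $\Gamma$.

Second, in the proof that $\mathcal N_\eta(W)$ is connected, begin by shrinking to zero the weights of the actions on which $w_k$ vanishes. The remaining weights have fixed signs. The constraints are then convex in the coefficients of the exponent, which has one constant term per remaining action. ∎

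## Appendix D. Proof of Theorem 7

Let $q:=(Q(z_t))_{t=1}^{T+1}$. Then $T\mathcal L=\|Aq-g\|^2$, where $A=[A_0\mid-\alpha e_T]$ and $A_0$ is an invertible upper bidiagonal matrix. These matrices do not depend on the positions of the points.

### A. Proof of Theorem 7(i)

The construction uses two points to prevent every Gaussian from growing out of its hyperplane. Choose disjoint sets $S_1,\dots,S_K\subset\{3,\dots,T\}$ of size $d$. Require the following for every $k$.

- The points indexed by $S_k$ span an affine hyperplane that contains no other data point.
- For each $i\notin S_k\cup\{1,2\}$, the simplex with vertices indexed by $S_k\cup\{i\}$ contains $z_1$ or $z_2$ in its interior, with barycentric coordinate less than $1/2$ at $z_i$.

These conditions are open. To satisfy them, take distinct hyperplanes $H_k$ through the origin, which is possible because $d\ge2$. Place the points of $S_k$ at the vertices of a simplex in $H_k$ that contains the origin in its relative interior, with no vertex on another $H_{k'}$. Choose the remaining $z_i$, $i\ge3$, and a vector $v$ outside all $H_k$. Finally, let $z_1=-z_2$ be a sufficiently small nonzero multiple of $v$.

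Let $w_k^*$ be the indicator vector of $S_k$. By (7), $W^*=(w_k^*)$ is a limit of points $E(\Omega)$. Put
$$q^*:=\sum_kw_k^*,\qquad\lambda:=A_0^{-\top}(e_1+e_2),\qquad g:=Aq^*-M\lambda,$$
where $M>0$ is chosen below. Regard $\mathcal L$ as a function of $W$, and let $\mathcal L^*:=\mathcal L(W^*)=M^2\|\lambda\|^2/T$.

Fix $\eta\in(0,1/2]$ with $16K\eta|\lambda_T|\le1$, and suppose that $W=E(\Omega)$ satisfies $\|W-W^*\|_\infty\le\eta$. Each weighted Gaussian is then positive and log-concave. It is at least $1/2$ on $S_k$, and at most $1$ at the other points. With $\sigma_k:=w_{k1}+w_{k2}$, the simplex condition gives $\sigma_k\ge\frac12\sqrt{w_{ki}}$, that is,
$$w_{ki}\le4\sigma_k^2\qquad\text{for }i\notin S_k\cup\{1,2\}. \tag{10}$$

Let $\mathcal K$ be the compact set of all nonnegative arrays that satisfy (10) and $\|W-W^*\|_\infty\le\eta$. It does not depend on the positions of the points. On $\mathcal K$, put $\sigma:=\sum_k\sigma_k\le2K\eta$ and $\delta:=\sum_kw_k-q^*$. Then $0\le\delta_{T+1}\le4\sigma^2\le8K\eta\sigma$, so
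$$T(\mathcal L-\mathcal L^*)=2M(\sigma-\alpha\lambda_T\delta_{T+1})+\|A\delta\|^2\ge M\sigma+\|A\delta\|^2 .$$
If the right side vanishes, (10) shows that each $w_k$ is supported on $S_k$. Invertibility of $A_0$ then gives $\delta=0$, and hence $W=W^*$. Thus $W^*$ is the unique minimizer on $\mathcal K$.

Now let $W^\circ$ have $w_1=-\tau Me_1$ and all other vectors zero. It is also a limit of points $E(\Omega)$, and
$$T\mathcal L(W^\circ)=M^2\big(\|\lambda\|^2-2\tau+\tau^2\|Ae_1\|^2\big)+O(M).$$
Fix $\tau>0$ small and then $M$ large, so that $\mathcal L(W^\circ)<\mathcal L^*$.

By compactness, there is an $\epsilon>0$ such that $\mathcal L(W^\circ)\le\mathcal L^*-3\epsilon$, and $\mathcal L\ge\mathcal L^*+3\epsilon$ on the part of $\mathcal K$ where $\|W-W^*\|_\infty=\eta$. A small perturbation of $g$ changes the loss on $\mathcal K\cup\{W^\circ\}$ by less than $\epsilon$.

After any such perturbation, $\{\mathcal L<\mathcal L^*+2\epsilon\}$ contains an $\Omega$ with $E(\Omega)$ close to $W^*$. Its connected component cannot reach distance $\eta$ from $W^*$, so $\mathcal L>\mathcal L^*-\epsilon$ on that component. Since $\inf\mathcal L<\mathcal L^*-2\epsilon$, the component is a spurious valley. ∎

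### B. Proof of Theorem 7(ii)

Here one residual with small support makes all $K$ Gaussians stationary. Let $n:=\lceil K^{1/d}\rceil$ and $h(u):=\prod_{j=1}^n(e^u-j)$. Expand
$$f(b):=\Big(\sum_{j=1}^dh(b_j)^2\Big)^2=\sum_{\nu\in\Lambda}f_\nu e^{\nu^\top b},\qquad\Lambda\subset\mathbb Z^d .$$
Each frequency has at most two nonzero coordinates, and
$$|\Lambda|\le1+4nd+\tbinom d2(2n)^2\le5d^2n^2 .$$

Choose distinct $b^1,\dots,b^K\in\{\log1,\dots,\log n\}^d$. Let $X_k$ be a centered normal vector with independent coordinates of variances $h'(b_j^k)^2>0$. Then
$$f(b^k+v)=\Big(\sum_jh'(b^k_j)^2v_j^2\Big)^2+O(\|v\|^5)=\tfrac13\mathbb E\,(v^\top X_k)^4+O(\|v\|^5).$$
For a polynomial $p$ of degree at most two, with homogeneous quadratic part $\hat p$, it follows that
$$\big(p(\partial)f\big)(b^k)=0,\qquad\big(p^2(\partial)f\big)(b^k)=8\,\mathbb E\,\hat p(X_k)^2. \tag{11}$$

Let $G_k(z):=\exp(z^\top b^k-\|z\|^2)$, and let $\Omega^*$ be the parameter with these $K$ weighted Gaussians. The $K(d+1)$ products of the $G_k$ with a basis of affine functions are linearly independent. Let $z_1,\dots,z_T$ consist of the points of $\Lambda$, of $K(d+1)$ further points on which these products remain independent, and of arbitrary other points, all distinct.

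Set $r_t:=f_\nu e^{\|\nu\|^2}$ if $z_t=\nu\in\Lambda$, and $r_t:=0$ otherwise. For every polynomial $p$,
$$\sum_{t=1}^Tr_tG_k(z_t)p(z_t)=\big(p(\partial)f\big)(b^k). \tag{12}$$

First consider the loss $\mathcal L_0$ obtained by replacing $Q(z_{T+1})$ by zero. Take $\lambda:=A_0^{-\top}r$ and $g:=A_0\big(\sum_kG_k(z_t)\big)_{t\le T}-M\lambda$. Writing the weighted Gaussians as $G_ke^{p_k}$, with $\deg p_k\le2$, gives a chart about $\Omega^*$. By (11) and (12),
$$T\mathcal L_0=M^2\|\lambda\|^2+8M\sum_k\mathbb E\,\hat p_k(X_k)^2+\Big\|A_0\Big(\sum_kG_k(z_t)p_k(z_t)\Big)_{t\le T}\Big\|^2+O(\|p\|^3).$$
The first quadratic term vanishes only if every $p_k$ is affine. In that case the second vanishes only if every $p_k=0$. Thus, for every $M>0$, $\Omega^*$ is a critical point with positive definite Hessian.

Choose $b$ with $f(b)>0$. The single Gaussian $-\tau M\exp(z^\top b-\|z\|^2)$ has
$$T\mathcal L_0=M^2\big(\|\lambda\|^2-2\tau f(b)+O(\tau^2)\big)+O(M).$$
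For small $\tau>0$ and large $M$, this shows that $\Omega^*$ is not a global minimizer.

As $\|z_{T+1}\|\to\infty$, $\mathcal L$ converges to $\mathcal L_0$ in $C^2$ on compact subsets of $\mathfrak M_K$. A nondegenerate local minimizer persists under small $C^2$ perturbations, and so does its strict inequality with the fixed competitor. Hence the claim holds for a sufficiently distant $z_{T+1}$, and then for all nearby datasets. ∎

### C. Proof of Theorem 7(iii)

This is the doubling argument of [22]. Let $K_1:=\lceil(T+1)/P\rceil$, and take $G_1,\dots,G_{K_1}$ as above, with any distinct vectors $b^k$. Their products with the monomials of degree at most two are $K_1P\ge T+1$ linearly independent analytic functions. For almost every $(z_t)$, their evaluation matrix therefore has rank $T+1$.

This matrix is the Jacobian of $q$ in the preceding chart. Hence the range of $q$ on $\mathfrak M_{K_1}$ contains a ball. Taking differences and scaling shows that its range on $\mathfrak M_{2K_1}$ is $\mathbb R^{T+1}$. Since $A$ is onto, zero loss is attained. ∎

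## Appendix E. Proof of Proposition 8

The proof adapts the construction with coincident units from [6], [23]. For a function $G$, write $[G]:=(G(z_t))_{t\le T+1}$. Let $G_0:=\mathscr G(\cdot\mid0,C)$.

The map $p\mapsto A[G_0p]$ is injective on polynomials of degree at most two if $z_1,\dots,z_T$ lie on no quadric and $z_{T+1}$ is sufficiently distant. By analyticity, it is injective for almost every $(z_t)$. There is then a $\lambda$ with $\lambda^\top A[G_0p]=\operatorname{tr}\nabla^2p$ for all such $p$. Taylor expansion gives
$$u(m):=\lambda^\top A[\mathscr G(\cdot\mid m,C)]=4\|C^{-1}m\|^2+O(\|m\|^3).$$
With $g:=A[G_0]-\lambda$,
$$T\mathcal L=\|\lambda\|^2+2\sum_k\xi_ku(m_k)+\|A[Q-G_0]\|^2 .$$
Hence the point with all $\xi_k=1/K$ and all $m_k=0$ is a local minimizer. It is not global: if $u(m)>0$, then $Q=G_0-\tau\mathscr G(\cdot\mid m,C)$ has smaller loss for small $\tau>0$. ∎

## Appendix F. Proof of Corollary 9

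Under the product metric of [2], each exponential map of $\mathfrak M_K$ is a diffeomorphism. Fix a countable base of nonempty relatively compact open sets. Call a pair $(U,V)$ of them *admissible* if all distances between their closures are less than $\varepsilon$.

For such a pair, the probability that a trial from a point of $U$ lands in $V$ is bounded below by a positive constant. By Lévy's extension of the Borel–Cantelli lemma [24, §12.15], the following holds almost surely for all admissible pairs: if the iterates visit $U$ infinitely often, then some trial lands in $V$.

Let $\Omega^*$ be an accumulation point. The losses of the iterates decrease to $\mathcal L(\Omega^*)$. If $\Omega^*$ were not a local minimizer, there would be an admissible pair with $\Omega^*\in U$ and $\mathcal L<\mathcal L(\Omega^*)$ on $V$. A trial in $V$ would then bring the loss below its limit, which is impossible. Theorem 4(i) and Example 1(i) now give $\mathcal L(\Omega^*)=0$. ∎
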